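\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FI}{\mathcal{F}}
\newcommand{\FP}{\mathcal{F}^{\mathrm{pair}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HR}{H\"usler--Reiss}

\title{Estimating the H\"usler--Reiss variogram matrix under weak dependence:\\
exact information exponents and the cost of using pairs}
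\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak tail dependence makes the \HR{} variogram matrix hard to estimate. We determine how hard, in every fixed dimension. For the max-stable distribution with variogram matrix $\tau\Gamma$ and $\tau\to\infty$, the Fisher information for the entry $(i,j)$ is $\exp\{-\tau\kappa_{ij}+o(\tau)\}$, whether or not the other entries are known. The exponent $\kappa_{ij}$ is the large deviation cost of the cheapest extreme event that reaches both variables and cannot be imitated more cheaply by a superposition of other events. It depends on the whole matrix and lies between $\gamma_{ij}/8$ and $\gamma_{ij}/4$. The best estimating equation built from pairs of variables has exponent exactly $\gamma_{ij}/4$. It is exponentially inefficient as soon as a third variable depends more strongly on both $i$ and $j$ than they do on each other. Using the two variables alone can require almost the square of the optimal sample size, and in every dimension there are models in which all variables are needed for a single entry. We also construct a rank-based estimator from clipped data. It is consistent for an entry above the sample size given by $\kappa_{ij}$, below which no estimator is. When this holds for all entries, its error has the optimal power of the sample size.
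\end{abstract}

\section{Introduction}

Floods at distant gauges, or large losses in different markets, seldom occur together. Yet these rare coincidences often decide how much protection is needed. A statistical analysis of joint risk must therefore quantify dependence for which the data contain little direct evidence.

The distribution of \citet{HR89} is a standard model for this purpose. It describes the Brown--Resnick process at finitely many sites \citep{KSH09} and underlies much of the work on extremal graphical models \citep{EH20}. Its parameter is a variogram matrix $\Gamma=(\gamma_{ij})$. Large entries mean weak dependence: the tail dependence coefficient $\chi_{ij}=2\{1-\Phi(\sqrt{\gamma_{ij}}/2)\}$ decays like $\exp(-\gamma_{ij}/8)$, up to a polynomial factor.

Estimators of $\Gamma$ include the pairwise likelihood of \citet{PRS10}, the threshold methods of \citet{EMKS15} and the empirical variogram of \citet{EV22}, for which \citet{ELV21} proved concentration bounds. \citet{HS26} observed that the empirical variogram is badly biased under weak dependence. They proposed to clip the data from below and to estimate $\gamma_{ij}$ from moments of the variables $i$ and $j$ alone, and they proved asymptotic normality for fixed $\Gamma$. Their remedy discards two things: the small values and the other variables. This raises three questions. How many observations are needed to estimate weak dependence? What is lost by clipping? What is lost by working with pairs?

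The natural benchmark is the Fisher information of the max-stable distribution. \citet{DEO16} showed that maximum likelihood attains it, and \citet{FHS24} studied the bivariate case. The information is known for the logistic model \citep{S95}. For the multivariate \HR{} model, whose density is a sum over all partitions of the variables, we know of no result on its size under weak dependence. The loss from using pairs has been assessed numerically by \citet{GMS11}, \citet{HD13} and \citet{CHG16}. In the experiments of \citet{HD13}, triples improved substantially on pairs only for very smooth processes.

We answer the three questions on the exponential scale, for max-stable data with variogram matrix $\tau\Gamma$ and $\tau\to\infty$. The sample size needed for the entry $(i,j)$ is $\exp\{\tau\kappa_{ij}+o(\tau)\}$, where $\kappa_{ij}$ is the value of a finite-dimensional geometric problem. Clipping and ignorance of the margins leave this exponent unchanged. Working with pairs does not. Two variables on their own require about $\chi_{ij}^{-2}$ observations, whereas the other variables can bring this number arbitrarily close to $\chi_{ij}^{-1}$. The reason is that two large values may come from one event or from two unrelated ones, and the other variables help to tell these cases apart.

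Several ideas are borrowed. The picture of storms with Gaussian profiles is due to \citet{S90}. The hidden partition of the variables by storms was studied by \citet{ST05}, \citet{DE13} and \citet{DRS18}. Comparing the exponents of a rare signal and of its background is familiar from the detection of sparse mixtures \citep{DJ04,CW14}. We use a form of the identity of \citet{P54}, and the estimator follows the minimum distance principle of \citet{Y85}.

Section~\ref{sec:back} recalls the model. Section~\ref{sec:constr} defines the exponent and the estimator. Section~\ref{sec:results} states the main theorems, and Section~\ref{sec:appl} applies them to Markov chains and spatial processes. Section~\ref{sec:concl} discusses their limits. The proofs are in Appendix~\ref{sec:app}.

\paragraph{Notation.}
Let $V=\{1,\dots,d\}$ with $d\ge2$. The letters $I,I'$ denote two-element subsets of $V$, and $\gamma_I=\gamma_{ij}$ for $I=\{i,j\}$. For nonempty $S\subseteq V$, we write $\mathcal P(S)$ for the set of partitions of $S$, $x_S=(x_l)_{l\in S}$ and $S^c=V\setminus S$. Inequalities, the maximum $\vee$, the positive part $x_+$ and the addition of a scalar act on vectors coordinatewise, and $\max x$ is the largest coordinate of $x$. The symbol $\partial_l$ is the derivative in the $l$th coordinate. The symbol $D_I$ is the derivative with respect to entry $I$ of the variogram matrix, and $D_\delta=\sum_I\delta_ID_I$. We identify $\delta=(\delta_I)$ with a symmetric matrix with zero diagonal.

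\section{Background}\label{sec:back}

\subsection{The \HR{} exponent measure}

Let $\M$ be the open convex cone of symmetric $d\times d$ matrices $\Gamma$ with zero diagonal such that $a^\top\Gamma a<0$ whenever $a\ne0$ and $\sum_la_l=0$. Fix $m\in S\subseteq V$ and put
\[
\Sigma=\bigl(\tfrac12(\gamma_{km}+\gamma_{lm}-\gamma_{kl})\bigr)_{k,l\in S\setminus\{m\}},
\qquad \tilde x=\bigl(x_l-x_m+\tfrac12\gamma_{lm}\bigr)_{l\in S\setminus\{m\}}.
\]
On the Gumbel scale, the $S$-margin of the \HR{} exponent measure has density
\begin{equation}\label{eq:lambda}
\lambda_S(x_S)=\det(2\pi\Sigma)^{-1/2}\e^{-Q_S(x_S)},\qquad
Q_S(x_S)=x_m+\tfrac12\tilde x^\top\Sigma^{-1}\tilde x;
\end{equation}
see \citet{EMKS15}. It does not depend on $m$. We write $\lambda=\lambda_V$ and $Q=Q_V$. The \HR{} generalized Pareto density is the normalized restriction of $\lambda$ to $\{x\not\le0\}$.

There are affinely independent points $v_1,\dots,v_d\in\R^{d-1}$ with $|v_k-v_l|^2=\gamma_{kl}$. Let $H_S$ be the affine hull of $\{v_l:l\in S\}$. Every $s\in\R^d$ can be written uniquely as $s_l=q-\frac12|g-v_l|^2$ with $q\in\R$ and $g\in\R^{d-1}$. Since $\Sigma$ is the Gram matrix of the vectors $v_l-v_m$, we then have
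\begin{equation}\label{eq:geom}
Q_S(s_S)=q-\tfrac12\dist(g,H_S)^2,\qquad Q(s)=q.
\end{equation}
From \eqref{eq:lambda} and \eqref{eq:geom},
\[
Q_S(s_S+t)=Q_S(s_S)+t,\qquad \max s_S\le Q_S(s_S)=\min_{s_{S^c}}Q(s),
\]
and $Q$ is strongly convex once any one coordinate is fixed. Also, $Q(\tau s;\tau\Gamma)=\tau Q(s;\Gamma)$.

\subsection{The max-stable distribution and its information}

Let $P_\Gamma$ be the law of the coordinatewise maximum of a Poisson process with intensity $\lambda$. Its distribution function is $\e^{-T}$, where $T(y)=\int_{x\not\le y}\lambda(x)\dd x$ lies between $\max_l\e^{-y_l}$ and $\sum_l\e^{-y_l}$. Differentiating $\e^{-T}$ once in each coordinate of $S$ gives
\begin{equation}\label{eq:fS}
f_S(y)=\e^{-T(y)}\sum_{\pi\in\mathcal P(S)}\prod_{B\in\pi}w_B(y),\qquad
w_B(y)=\int_{x_{B^c}\le y_{B^c}}\lambda(y_B,x_{B^c})\dd x_{B^c}.
\end{equation}
The density of $P_\Gamma$ is $f=f_V$. The Fisher information matrix $\FI(\Gamma)$ is given by
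\[
\delta^\top\FI(\Gamma)\delta=\int (D_\delta f)^2/f .
\]
The family $(P_\Gamma)_{\Gamma\in\M}$ is differentiable in quadratic mean \citep[Section~4.4]{DEO16}. In particular, expectations of bounded functions may be differentiated under the integral sign.

\subsection{Pairwise estimators}

Let $\mathcal H$ be the space of sums $\psi(y)=\sum_I\psi_I(y_I)$ with all terms in $L^2(P_\Gamma)$. The \emph{pairwise information} $\FP(\Gamma)$ is the covariance matrix of the projection of the score onto the closure of $\mathcal H$. Equivalently,
\begin{equation}\label{eq:pairinfo}
\delta^\top\FP(\Gamma)\delta=\sup\Bigl\{\Bigl(\int\psi\,D_\delta f\Bigr)^2:\ \psi\in\mathcal H,\ \int\psi^2f\le1\Bigr\}.
\end{equation}
The influence function of a regular, asymptotically linear estimator has identity covariance with the score. If its components lie in $\mathcal H$, the asymptotic covariance matrix is therefore at least $(\FP)^{-1}$. The analogous bound holds in parametric submodels. This covers pairwise likelihoods with arbitrary weights, and optimally weighted combinations of bivariate moment equations over all pairs.

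\section{Storm-based variogram estimation}\label{sec:constr}

\subsection{Irreducible storms}

Under $P_{\tau\Gamma}$, the Poisson intensity near $\tau s$ is about $\e^{-\tau Q(s)}$. The negative coordinates of such a point are hidden by ordinary observations, so that only $s_+$ can be seen. The same pattern might also have been produced by several points together. This suggests the following definition.

\begin{definition}\label{def:kappa}
A \emph{storm} is a vector $s\in\R^d$ with $\max s\ge0$. Its \emph{cost} is $Q(s)$, which is nonnegative. An \emph{explanation} of $z\in[0,\infty)^d$ is a family of storms $s^1,\dots,s^p$, $p\ge1$, with $s^1_+\vee\dots\vee s^p_+=z$. Its cost is $\sum_kQ(s^k)$. A storm $s$ is \emph{irreducible} if no explanation of $s_+$ costs less than $Q(s)$. The \emph{information exponent} of the pair $I$ is
\begin{equation}\label{eq:kappa}
\kappa_I=\kappa_I(\Gamma)=\min\{Q(s):\ s\text{ is an irreducible storm and }s_I\ge0\}.
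\end{equation}
\end{definition}

The minimum exists and is continuous in $\Gamma$ by Lemma~\ref{lem:var}. By scaling, $\kappa_I(a\Gamma)=a\kappa_I(\Gamma)$ for $a>0$.

\begin{proposition}[\textbf{Geometry of the exponent}]\label{prop:geom}
Let $\Gamma\in\M$ and $I=\{i,j\}$, and let $\gamma_{\min}$ be the smallest off-diagonal entry of $\Gamma$.
\begin{enumerate}
\item[(a)] For every $S\supseteq I$ and $g\in H_S$,
\[
\kappa_I\le\frac{\rho_S(g)}2,\qquad\text{where}\quad
\rho_S(g)=\max_{\pi\in\mathcal P(S),\,|\pi|\ge2}\frac{\sum_{B\in\pi}\dist(g,H_B)^2}{|\pi|-1}.
\]
\item[(b)] We have $\max(\gamma_I/8,\gamma_{\min}/4)\le\kappa_I\le\gamma_I/4$. In particular, $\kappa_I=\gamma_I/4$ if $d=2$.
\item[(c)] If $\max(\gamma_{im},\gamma_{jm})<\gamma_{ij}$ for some $m\in V$, then $\kappa_{ij}<\gamma_{ij}/4$.
\end{enumerate}
\end{proposition}

\subsection{A clipped rank-based estimator}\label{sec:est}

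The optimal storms depend on $\Gamma$. The estimator therefore compares the model with the data on all tail rectangles at once.

Let $X_1,\dots,X_n\in\R^d$ be the observations. Let $\hat F_l(X_{tl})$ be the rank of $X_{tl}$ in column $l$ divided by $n+1$, and put $\hat Y_{tl}=-\log\{-\log\hat F_l(X_{tl})\}$. Write $\hat P_n$ for the empirical measure of $\hat Y_1,\dots,\hat Y_n$. Choose a noise allowance $\omega_n\ge0$ and a clipping level $u_n$ with
\begin{equation}\label{eq:tuning}
2\omega_n+1\le u_n=o(\log n).
\end{equation}
Set $\eps_n=n^{-1/2}\log n$. Let $\mathcal A_n$ consist of the rectangles $\prod_l(a_l,b_l]$, with $-\infty\le a_l<b_l<\infty$, whose finite endpoints lie in $[u_n,-2\log\eps_n]$. For $A\in\mathcal A_n$, obtain $A^+$ and $A^-$ by moving each finite endpoint $y$ outwards and inwards, respectively, by
\[
\Delta_n(y)=2\omega_n+\eps_n\e^{y/2}.
\]
Call $G\in\M$ \emph{compatible} with the data if
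\begin{equation}\label{eq:compatible}
\sqrt{P_G(A^-)}-\eps_n\le\sqrt{\hat P_n(A)}\le\sqrt{P_G(A^+)}+\eps_n\qquad\text{for all }A\in\mathcal A_n.
\end{equation}
Fix compact sets $\M_1\subseteq\M_2\subseteq\cdots$ with union $\M$. The estimator $\hat\Gamma_n=(\hat\gamma_{n,I})$ is any compatible matrix in the first of the sets $(\log n)\M_k$ that contains one. If there is none, it is defined arbitrarily.

The estimator depends on the data only through the clipped vectors $\hat Y_t\vee u_n$. If $u_n\to\infty$, it uses a vanishing fraction of each column.

\section{Information, consistency and rates of convergence}\label{sec:results}

Throughout this section, $d$ and $\Gamma\in\M$ are fixed but arbitrary. The first theorem determines the whole information matrix on the exponential scale.

\begin{theorem}\label{thm:info}
As $\tau\to\infty$, uniformly in $\delta\ne0$,
\[
\delta^\top\FI(\tau\Gamma)\delta=\e^{o(\tau)}\sum_I\delta_I^2\,\e^{-\tau\kappa_I}.
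\]
In particular, both $\FI(\tau\Gamma)_{II}$ and the efficient information $1/\{\FI(\tau\Gamma)^{-1}\}_{II}$ equal $\e^{-\tau\kappa_I+o(\tau)}$.
\end{theorem}

The second theorem does the same for pairwise methods. Even when all pairs are combined, the other variables do not improve the exponent.

\begin{theorem}\label{thm:pair}
As $\tau\to\infty$, uniformly in $\delta\ne0$,
\[
\delta^\top\FP(\tau\Gamma)\delta=\e^{o(\tau)}\sum_I\delta_I^2\,\e^{-\tau\gamma_I/4}.
\]
The ratio of the full to the pairwise variance bound for entry $I$ is thus $\exp\{-\tau(\gamma_I/4-\kappa_I)+o(\tau)\}$.
\end{theorem}

Information bounds describe the limit $n\to\infty$ for a fixed model. To show that $\kappa_I$ also gives the required sample size, we let the dependence weaken with $n$ and take $\tau=\log n$. The condition $n>\e^{\tau\kappa_I}$ then reads $\kappa_I<1$.

\begin{theorem}\label{thm:lower}
For every pair $I$ and every $\eta>0$, there is $b>0$ with the following property. Let $G_n$ be obtained from $\Gamma\log n$ by changing entry $I$ by at most $\min\{b\log n,\,n^{(\kappa_I-1)/2-\eta}\}$. Then the total variation distance between $P_{G_n}^{\otimes n}$ and $P_{\Gamma\log n}^{\otimes n}$ tends to zero.
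\end{theorem}

If $\kappa_I>1$, no estimator of entry $I$ can therefore have vanishing relative error at all matrices near $\Gamma$. If $\kappa_I<1$, none can improve locally uniformly on the power $n^{-(1-\kappa_I)/2}$. Both statements hold even if the margins and all other entries are known. The matching upper bounds need no such knowledge, and the consistency result tolerates noise.

\begin{assumption}\label{ass:data}
The vectors $Y_1,\dots,Y_n$ are independent with law $P_{\Gamma\log n}$. The observations are $X_{tl}=h_l(\tilde Y_{tl})$, where the functions $h_l$ are unknown and strictly increasing. No column has ties, and $\max_{t,l}|(\tilde Y_{tl})_+-(Y_{tl})_+|\le\omega_n$ with probability tending to one.
\end{assumption}

The perturbations may depend on the sample in any way. For example, adding half-normal noise on the unit Fr\'echet scale, a design of the kind simulated by \citet{HS26}, is covered by $\omega_n=\log\log n$.

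\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:data} and \eqref{eq:tuning} hold.
\begin{enumerate}
\item[(a)] For every pair $I$ with $\kappa_I<1$, we have $\hat\gamma_{n,I}/(\gamma_I\log n)\to1$ in probability.
\item[(b)] If $\omega_n=0$ and $\max_I\kappa_I<1$, then for every $\eta>0$, with probability tending to one,
\[
|\hat\gamma_{n,I}-\gamma_I\log n|\le n^{-(1-\kappa_I)/2+\eta}\qquad\text{for all }I.
\]
\end{enumerate}
\end{theorem}

Suppose that $\kappa_{ij}<1<\gamma_{ij}/4$. Then $\hat\gamma_{n,ij}$ is consistent in the sense of (a). By Theorem~\ref{thm:lower} with $d=2$, no estimator computed from columns $i$ and $j$ is consistent near $\Gamma$. This includes the clipped moment estimators, whatever the choice of threshold, clipping level and moment order.

\section{Application}\label{sec:appl}

\subsection{Markov chains}

The matrix $\gamma_{kl}=a|k-l|$ describes the \HR{} graphical model on a path. It is also the variogram of Brownian motion at equally spaced sites. Here the exponent can be computed exactly.

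\begin{proposition}\label{prop:chain}
Let $d\ge3$, $a>0$ and $\gamma_{kl}=a|k-l|$. Then
\[
\kappa_{1d}=\frac{\gamma_{1d}}8+\frac a{12}.
\]
If one or more of the variables $2,\dots,d-1$ are deleted, the exponent of the pair $\{1,d\}$ in the remaining model is strictly larger.
\end{proposition}

The two end variables on their own require $\chi_{1d}^{-2+o(1)}$ observations. With the whole chain observed, the requirement is
\[
\chi_{1d}^{-1-2/\{3(d-1)\}+o(1)}.
\]
The power is $4/3$ for $d=3$ and tends to $1$ as $d$ grows. Both constants in $\gamma_I/8\le\kappa_I\le\gamma_I/4$ are therefore sharp. The gain does not come from assuming the Markov property, since the estimator treats all entries as free parameters. The second assertion shows that no subset of variables of bounded size is enough in general.

\subsection{Brown--Resnick processes}

Let $\gamma_{kl}=|t_k-t_l|^\alpha$ with $0<\alpha<2$ and distinct sites $t_1,\dots,t_d\in\R^2$, $d\ge3$. Letting $\tau\to\infty$ amounts to moving the sites apart. The pairs to which Proposition~\ref{prop:geom}(c) does not apply form the relative neighbourhood graph of the sites, which is planar \citep{T80}. Pairwise methods are thus exponentially inefficient for all but at most $3d-6$ of the $d(d-1)/2$ entries.

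The loss can persist when the parametric form is known. Take three equally spaced sites on a line, with variogram entries $\tau$, $\tau$ and $2^\alpha\tau$, and with $(\tau,\alpha)$ unknown. Proposition~\ref{prop:geom} gives $1/4=\kappa_{12}=\kappa_{23}\le\kappa_{13}<2^\alpha/4$. By Theorems~\ref{thm:info} and~\ref{thm:pair}, the efficient information for $\alpha$ has exponent $\kappa_{13}$, while its pairwise counterpart has exponent $2^\alpha/4$. The relative efficiency of every pairwise method thus tends to zero exponentially, however rough the process is. For $\alpha=1$ it is at most $\e^{-\tau/6+o(\tau)}$.

\section{Concluding remarks}\label{sec:concl}

Under weak dependence, the information about a pair has the same exponent as the probability of a joint extreme that can be recognized as a single event. Such events survive clipping. Recognizing them, however, may take all the variables.

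The results have limits. They concern exponents, in fixed dimension and with all entries growing proportionally. At moderate dependence the subexponential factors may matter, and we report no simulations. The lower bounds apply to every model that contains the max-stable laws, but the upper bounds are proved under Assumption~\ref{ass:data} and not over the whole domain of attraction. We do not treat the boundary case $\kappa_I=1$, and we prove the optimal rate only when all entries can be estimated. Finally, $\hat\Gamma_n$ is costly to compute. Proposition~\ref{prop:geom} suggests clipped moments of triples, with a separate level for each variable, as a first step towards a practical version.

\appendix
\section{Lemmas and proofs}\label{sec:app}

For $z\in\R^d$ and nonempty $B,S\subseteq V$, define
\[
K_B(z)=\min\{Q(s):s\le z,\ s_B=z_B\},\qquad
J_S(z)=\min_{\pi\in\mathcal P(S)}\sum_{B\in\pi}K_B(z),\qquad J=J_V.
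\]
Thus $K_B(z)$ is the minimum of the strongly convex function $r\mapsto Q(z-r)$ over the fixed orthant $O_B=\{r\ge0:r_B=0\}$. Hence $K_B$ and $J_S$ are jointly continuous in $(z,\Gamma)$. Moreover,
\begin{equation}\label{eq:K}
K_B(z+t)=K_B(z)+t,\qquad K_B(z)\ge Q_B(z_B)\ge\max z_B.
\end{equation}

Unless stated otherwise, $Q$, $K_B$, $J_S$ and $\kappa_I$ refer to the matrix $\Gamma$. The functions $\lambda_S$, $T$, $w_B$, $f_S$ and their derivatives are evaluated at the point $y=\tau z$ and the matrix $\tau\Gamma$, where $\tau\ge2$. We write $a\lesssim b$ if $a\le\{\tau(1+|z|)\}^Cb$, with a constant $C$ that is uniform in $z\in\R^d$, in $\tau$, and in $\Gamma$ in any compact subset of $\M$. We write $a\approx b$ if $a\lesssim b\lesssim a$. The positive constants $c,C$ may change from line to line.

\subsection{Lemmas}

\begin{lemma}[\textbf{Laplace bounds}]\label{lem:laplace}
Let $I=\{i,j\}$, and let $\partial$ be one of $\partial_i$, $\partial_j$ and $\partial_i\partial_j$. Then
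\begin{gather}
w_B\approx\e^{-\tau K_B(z)},\qquad f_S\approx\e^{-T-\tau J_S(z)},\label{eq:L1}\\
D_IT=\tfrac12w_I,\qquad |D_Iw_B|\lesssim w_{B\cup I}\lesssim w_B,\label{eq:L2}\\
|\partial w_B|\lesssim w_B,\qquad |\partial f_S|\lesssim(1+\e^{-y_i}+\e^{-y_j})^2f_S.\label{eq:L3}
\end{gather}
\end{lemma}

\begin{proof}
We have $\lambda(\tau s;\tau\Gamma)=\det(2\pi\tau\Sigma)^{-1/2}\e^{-\tau Q(s)}$. Its spatial derivatives of order at most two are bounded by $C(1+|s|)^2\lambda$.

Let $r^*$ minimize $Q(z-r)$ on $O_B$. Strong convexity gives $|r^*|\le C(1+|z|)$, and $Q(z-r)\ge K_B(z)+c|r-r^*|^2$ on $O_B$. On the cube in $O_B$ with lower corner $r^*$ and side $1/\{\tau(1+|z|)\}$, we have $Q(z-r)\le K_B(z)+C/\tau$. Therefore
\begin{equation}\label{eq:weighted}
\int_{O_B}(1+|z-r|)^p\,\e^{-\tau Q(z-r)}\dd r\approx\e^{-\tau K_B(z)},\qquad p=0,2.
\end{equation}
The case $p=0$ and \eqref{eq:fS} give \eqref{eq:L1}. Differentiating $w_B(y)=\int_{O_B}\lambda(y-r)\dd r$ and using the case $p=2$ gives the first part of \eqref{eq:L3}. The second part follows, because $\partial_iT=-w_{\{i\}}$, $\partial_i\partial_jT=-w_I$, and $w_B\lesssim\e^{-y_l}$ for $l\in B$.

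Next we show that
\begin{equation}\label{eq:plackett}
D_I\lambda=-\tfrac12\partial_i\partial_j\lambda.
\end{equation}
Take $m=i$ in \eqref{eq:lambda}. Then $\lambda(x)=\e^{-x_i}\varphi((x_l-x_i)_{l\ne i})$ for a normal density $\varphi$. The $j$th coordinate of its mean has derivative $-1/2$ with respect to entry $I$. The covariance entry $(j,j)$ has derivative $1$, and the other entries in row and column $j$ have derivative $1/2$. All remaining parameters have derivative zero. With subscripts for spatial derivatives, the heat equation for normal densities gives $D_I\varphi=\frac12(\varphi_j+\sum_{l\ne i}\varphi_{jl})$. This is \eqref{eq:plackett}.

Insert \eqref{eq:plackett} in the integral \eqref{eq:fS} for $w_B$, and integrate out the derivatives in the coordinates of $I\setminus B$. What remains is the integral of a derivative of $\lambda$ of order at most two over the domain that defines $w_{B\cup I}$. The bounds in \eqref{eq:L2} follow from \eqref{eq:weighted} and $K_{B\cup I}\ge K_B$. Finally,
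\[
T(y)=\e^{-y_i}+\int_{x_i\le y_i,\ x_j>y_j}\lambda+\int_{x_I\le y_I,\ x_{I^c}\not\le y_{I^c}}\lambda .
\]
By \eqref{eq:plackett}, the operator $D_I$ maps these three terms to $0$, $\lambda_I/2$ and $-(\lambda_I-w_I)/2$.
\end{proof}

The next lemma is the central step. A storm with cost $Q$, seen against a background with cost $J$, contributes about $\e^{-\tau(2Q-J)}$ to the information. The lemma shows that storms hidden by their background never contribute more than irreducible ones.

\begin{lemma}[\textbf{Variational formula}]\label{lem:var}
For $z\ge0$, the number $J(z)$ is the smallest cost of an explanation of $z$. The minimum in \eqref{eq:kappa} is attained and is continuous in $\Gamma$, and
\begin{equation}\label{eq:var}
\kappa_I=\min\{2Q(s)-J(s_+):s\in\R^d,\ s_I\ge0\}.
\end{equation}
\end{lemma}

\begin{proof}
For any partition of $V$, the minimizers defining the numbers $K_B(z)$ form an explanation of $z$. Conversely, given an explanation, assign each $l$ with $z_l>0$ to one storm that attains $z_l$, and group these indices by storm. For each block, $K_B(z)$ is at most the cost of its storm. Each $l$ with $z_l=0$ is made a singleton. The vector $(-\gamma_{lm}/2)_{m\in V}$ shows that $K_{\{l\}}(z)=0$. Since unused storms have nonnegative cost, the first claim follows.

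A storm $s$ is thus irreducible exactly when $J(s_+)=Q(s)$. Read \eqref{eq:kappa} as an infimum for the moment. We show that $2Q(s)-J(s_+)\ge\kappa_I$ whenever $s_I\ge0$. By continuity, we may assume that $s_I>0$. For $t\ge0$, put
\[
z^t=(s+t)_+,\qquad \phi(t)=2Q(s)+2t-J(z^t).
\]
The function $\phi$ is continuous. Since $s+t$ explains $z^t$,
\begin{equation}\label{eq:phi}
\phi(t)\ge Q(s)+t\ge J(z^t).
\end{equation}
Let $\mathcal T$ be the set of $t\ge0$ for which some cheapest explanation of $z^t$ consists of a single storm. That storm is irreducible and is positive on $I$. Hence $\phi\ge\kappa_I$ on $\mathcal T$, by \eqref{eq:phi}.

Let $t>0$ with $t\notin\mathcal T$. Take a cheapest explanation of $z^t$ and delete any storms with maximum zero. At least two storms remain. Subtracting a small $h>0$ from each of them gives an explanation of $z^{t-h}$ and saves at least $2h$. Thus $\phi(t-h)\ge\phi(t)$ for all small $h>0$.

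Consequently, if $b<\inf\mathcal T$, the smallest $t\in[0,b]$ with $\phi(t)\ge\phi(b)$ must be zero. That is, $\phi(b)\le\phi(0)$. Since $\phi$ is unbounded by \eqref{eq:phi}, the set $\mathcal T$ is nonempty. By continuity, $\kappa_I\le\phi(\inf\mathcal T)\le\phi(0)$, as required.

The set of storms in \eqref{eq:kappa} is therefore nonempty, and it is closed. The function $Q$ is coercive on $\{s_I\ge0\}$, locally uniformly in $\Gamma$. So the minimum in \eqref{eq:kappa} is attained, and a minimizer gives equality in \eqref{eq:var}. The objective in \eqref{eq:var} is jointly continuous in $(s,\Gamma)$ and is at least $Q(s)$. This gives the continuity of $\kappa_I$.
\end{proof}

\begin{lemma}[\textbf{Upper bound on the information}]\label{lem:upper}
Uniformly for $\Gamma$ in a compact subset of $\M$, we have $\FI(\tau\Gamma)_{II}\le\tau^C\e^{-\tau\kappa_I}$. If $d=2$, the same bound holds for $\int(\e^{-T}\lambda)^2/f$.
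\end{lemma}

\begin{proof}
Let $J^I(z)$ be the minimum of $\sum_{k=0}^pK_{B_k}(z)$ over all families of nonempty sets $B_0,\dots,B_p$ that cover $V$, with $p\le d$ and $B_0\supseteq I$. Differentiating \eqref{eq:fS} and using \eqref{eq:L1} and \eqref{eq:L2} gives $|D_If|\lesssim\e^{-T-\tau J^I}$. If $d=2$, then also $\e^{-T}\lambda\lesssim\e^{-T-\tau J^I}$. Both integrands are therefore $\lesssim\exp\{-T-\tau(2J^I-J)\}$.

Suppose that $z\ge0$. The minimizers $s^0,\dots,s^p$ for an optimal cover explain $z$, and $s^0_I\ge0$. Hence $J^I(z)\ge J(z)\ge\max z$. Replacing $s^0$ by a cheapest explanation of $s^0_+$ shows that $J(z)\le J(s^0_+)+\sum_{k\ge1}Q(s^k)$. Thus $2J^I(z)-J(z)\ge2Q(s^0)-J(s^0_+)$. With \eqref{eq:var}, we obtain
\[
2J^I(z)-J(z)\ge\kappa_I\vee\max z .
\]

For general $z$, let $u=\max_l(-z_l)_+$, so that $z+u\ge0$. By \eqref{eq:K}, we have $J^I(z)\ge J^I(z+u)-(d+1)u$ and $J(z)\le J(z+u)$. Also, $T\ge\e^{\tau u}-1\ge(2d+3)\tau u-C$. It follows that
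\[
T+\tau\{2J^I(z)-J(z)\}\ge\tau u+\tau\{\kappa_I\vee\max(z+u)\}-C\ge\tau(\kappa_I\vee\|z\|_\infty)-C.
\]
Integrating over $z$, with $\mathrm{d}y=\tau^d\dd z$, gives the result.
\end{proof}

Slightly above an irreducible storm, the max-stable law is close to its exponent measure. The next lemma makes this precise.

\begin{lemma}[\textbf{Windows}]\label{lem:window}
Let $\Gamma\in\M$, a pair $I$ and $\eps>0$ be given. There exist a set $S\supseteq I$, a closed cube $U\subset(0,\infty)^d$ with nonempty interior, a compact convex neighbourhood $\mathcal N\subset\M$ of $\Gamma$, and $\eta>0$ with the following properties.
\begin{enumerate}
\item[(i)] For all $I'\subseteq S$, we have $\kappa_{I'}(\Gamma)\le\kappa_I(\Gamma)$.
\item[(ii)] For $z\in U$ and $\Gamma'\in\mathcal N$, we have $\max z\le J_S(z;\Gamma')=Q_S(z_S;\Gamma')\le\kappa_I(\Gamma)+\eps$.
\item[(iii)] For large $\tau$, at all points $\tau z$ and matrices $\tau\Gamma'$ with $(z,\Gamma')\in U\times\mathcal N$,
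\[
|f_S-\lambda_S|+\max_{I'}|D_{I'}(f_S-\lambda_S)|\le\e^{-\eta\tau}\lambda_S .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ attain the minimum in \eqref{eq:kappa}, and put $S=\{l:s_l\ge0\}$. Then (i) holds. Small changes of $s_{S^c}$ do not affect $s_+$. By irreducibility and convexity, $s$ therefore minimizes $Q$ among all vectors with the same $S$-coordinates. The same is then true of $s+t$. Choose $t\in(0,\eps)$ with $s_{S^c}+t<0$, and let $z^*=(s+t)_+$. Then $Q_S(z^*_S)=\kappa_I+t$.

Let $\pi\in\mathcal P(S)$ have at least two blocks. Subtracting $t$ from the minimizers for $K_B(z^*)$, $B\in\pi$, gives storms that explain $s_+$. Hence $\sum_{B\in\pi}K_B(z^*)\ge\kappa_I+2t$.

The following strict inequalities thus hold at $(z^*,\Gamma)$:
\begin{itemize}
\item $Q_S(z_S)<\kappa_I(\Gamma)+\eps$, and $z_m<z_l$ for $m\notin S$ and $l\in S$;
\item the minimizer of $Q(z_S,\cdot)$ lies below $z_{S^c}$ in every coordinate;
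\item $\sum_{B\in\pi}K_B(z)>Q_S(z_S)$ for all $\pi\in\mathcal P(S)$ with $|\pi|\ge2$.
\end{itemize}
They persist near $(z^*,\Gamma)$. So they hold, with a uniform margin, on a set $U\times\mathcal N$ of the required form. This gives (ii).

For (iii), write
\[
f_S-\lambda_S=(\e^{-T}-1)w_S-(\lambda_S-w_S)+\e^{-T}\sum_{|\pi|\ge2}\prod_{B\in\pi}w_B .
\]
We check that each term and its $D_{I'}$-derivative are exponentially small relative to $\lambda_S\approx\e^{-\tau Q_S(z_S)}$. For the first term, use \eqref{eq:L2} and $T+|D_{I'}T|\lesssim\e^{-\tau\min z}$. For the third, use Lemma~\ref{lem:laplace} and the last inequality in the list. The second term is $\lambda_S\Pr(Z\not\le z_{S^c})$, where $Z$ is normal with covariance of order $1/\tau$ and with mean the minimizer of $Q(z_S,\cdot)$. This probability is exponentially small. By \eqref{eq:plackett}, differentiation only inserts a weight bounded by $C(1+|Z|)^2$.
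\end{proof}

For $y\in\R^d$ and $h>0$, let
\[
A_S(y,h)=\prod_{l\in S}(y_l-h,y_l+h]\times\prod_{m\notin S}(-\infty,y_m].
\]
Its probability is the integral of $f_S(\cdot,y_{S^c})$ over the first factor. A \emph{cell} of the window $(S,U)$ is a set $A_S(y,1)$ with $y\in\mathbb Z^d$ and $y+[-2,2]^d\subseteq\tau U$. The last lemma shows that changes in different entries cannot cancel on all cells.

\begin{lemma}[\textbf{Stability}]\label{lem:stab}
Let $\Gamma\in\M$ and $\theta\in(0,1)$. There exist a window for each pair, a convex neighbourhood $\mathcal N$ of $\Gamma$, and $c>0$ such that the following holds for large $\tau$. Let $\Gamma+\delta/\tau\in\mathcal N$, and let $I$ maximize $|\delta_I|\e^{-(1-\theta)\tau\kappa_I/2}$. Then some cell $A$ of the window of $I$ satisfies
\[
|\log P_{\tau\Gamma+\delta}(A)-\log P_{\tau\Gamma}(A)|\ge c|\delta_I|.
\]
Both probabilities are at least $\e^{-\tau(\kappa_I+\theta)}$, and the finite endpoints of $A$ lie in $[c\tau,\tau(\kappa_I+\theta)]$.
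\end{lemma}

\begin{proof}
Let $\sigma\in(0,1]$ be a lower bound for the nonzero differences $|\kappa_I-\kappa_{I'}|$. Apply Lemma~\ref{lem:window} to every pair with $\eps=\theta\sigma/4$, and take common $\mathcal N$ and $\eta$. By Lemmas~\ref{lem:var} and~\ref{lem:upper}, we can shrink $\mathcal N$ so that, for large $\tau$, all $\Gamma'\in\mathcal N$ and all cells $A$ of the window $(S,U)$ of $I$,
\begin{equation}\label{eq:two}
\FI(\tau\Gamma')_{I'I'}\le\e^{-\tau(\kappa_{I'}-\eps)}\ \text{ for all }I',\qquad
P_{\tau\Gamma'}(A)\ge\e^{-\tau(\kappa_I+2\eps)}.
\end{equation}
The second bound comes from (ii) and (iii). Together with (ii), it proves the last sentence of the lemma.

Let $L(A)$ be the integral of $\lambda_S$ over the first factor of $A$. Write $\log P(A)=\log L(A)+R$, where all terms are functions of the matrix.

We first bound the change in $R$. By (iii) and $|D_{I'}\lambda_S|\le C\lambda_S$ on the window, we have $|D_{I'}R|\le C\e^{-\eta\tau}$ on $\tau\mathcal N$. If $\kappa_{I'}\le\kappa_I$, then $|\delta_{I'}|\le|\delta_I|$, and hence $|\delta_{I'}D_{I'}R|\le C|\delta_I|\e^{-\eta\tau}$.

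If $\kappa_{I'}>\kappa_I$, then $I'\not\subseteq S$ by (i), so $L(A)$ does not depend on entry $I'$. The Cauchy--Schwarz inequality gives $|D_{I'}R|\le\{\FI_{I'I'}/P(A)\}^{1/2}$. By the choice of $I$ and \eqref{eq:two},
\[
|\delta_{I'}D_{I'}R|\le|\delta_I|\exp\bigl[\tfrac\tau2\{3\eps-\theta(\kappa_{I'}-\kappa_I)\}\bigr]\le|\delta_I|\e^{-\tau\eps/2}.
\]
Along the segment from $\tau\Gamma$ to $\tau\Gamma+\delta$, the remainder $R$ thus changes by $o(1)|\delta_I|$, uniformly over the cells.

We turn to the main term. Let $N=\max_{I'\subseteq S}|\delta_{I'}|$, so that $N\ge|\delta_I|$. The function
\[
p(z_S)=\log\lambda_S(\tau z_S;\tau\Gamma+\delta)-\log\lambda_S(\tau z_S;\tau\Gamma)
\]
is a quadratic polynomial whose coefficients are bounded by $CN$. Its Hessian is $-\tau$ times the difference of the Hessians of $Q_S$ at $\Gamma+\delta/\tau$ and at $\Gamma$. This has norm at least $cN$, because $(\gamma_{I'})_{I'\subseteq S}\mapsto\Sigma^{-1}$ is a diffeomorphism.

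All norms on quadratic polynomials are equivalent. So $|p(z_S)|\ge cN$ at some point $z$ of the cube concentric with $U$ and of half its side. Take the cell $A_S(y,1)$ whose lattice point $y$ is nearest to $\tau z$. On this cell, $p$ varies by at most $CN/\tau$. Hence $\log L(A)$ changes by at least $cN/2$ for large $\tau$, which dominates the change in $R$.
\end{proof}

\subsection{Proofs of propositions and theorems}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
We start with a sufficient condition. For $S\supseteq I$ and $z\in[0,\infty)^S$,
\begin{equation}\label{eq:suff}
Q_S(z)\le\sum_{B\in\pi}Q_B(z_B)\ \text{ for all }\pi\in\mathcal P(S)\quad\Longrightarrow\quad\kappa_I\le Q_S(z).
\end{equation}
Indeed, extend $z$ to $s\in\R^d$ with $Q(s)=Q_S(z)$. We have $K_B(s_+)\ge Q_{B\cap S}(z_{B\cap S})$ if $B$ meets $S$, and $K_B(s_+)\ge0$ otherwise. Thus $J(s_+)\ge Q(s)$, and $s$ is irreducible.

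(a) Let $\rho=\rho_S(g)$ and $z_l=(\rho-|g-v_l|^2)/2$ for $l\in S$. The partition into $\{l\}$ and $S\setminus\{l\}$ shows that $z_l\ge0$. By \eqref{eq:geom}, we have $Q_S(z)=\rho/2$ and
\[
\sum_{B\in\pi}Q_B(z_B)=\tfrac12\Bigl\{|\pi|\rho-\sum_{B\in\pi}\dist(g,H_B)^2\Bigr\}\ge\rho/2.
\]
Now apply \eqref{eq:suff}.

(b) For the upper bound, take $S=I$ and $g=(v_i+v_j)/2$ in (a). If $s_I\ge0$, then
\[
Q(s)\ge Q_I(s_I)=\frac{s_i+s_j}2+\frac{(s_i-s_j)^2}{2\gamma_I}+\frac{\gamma_I}8\ge\frac{\gamma_I}8 .
\]
Finally, suppose that $s$ is irreducible with $s_I\ge0$ and $q=Q(s)<\gamma_{\min}/4$. Let $S=\{l:s_l\ge0\}$ and $k=|S|\ge2$. Since $\max s\le q$, the storms $(s_l-\gamma_{lm}/2)_{m\in V}$, $l\in S$, explain $s_+$. Their costs are $s_l$. With $g$ as in \eqref{eq:geom},
\[
q\le\sum_{l\in S}s_l=kq-\frac12\sum_{l\in S}|g-v_l|^2\le kq-\frac1{2k}\sum_{I'\subseteq S}\gamma_{I'}\le kq-\frac{k-1}4\gamma_{\min}.
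\]
This contradicts $q<\gamma_{\min}/4$.

(c) Scale so that $\gamma_{ij}=4$, and take $S=\{i,j,m\}$. By (a), it suffices to find $g\in H_S$ with $\rho_S(g)<2$.

If $\gamma_{im}+\gamma_{jm}<6$, let $g=(v_i+v_j)/2$. Then $|g-v_m|^2=(\gamma_{im}+\gamma_{jm})/2-1<2$. The four partitions give the values $|g-v_m|^2$, $1+|g-v_m|^2/2$, $1+\sin^2\beta_i$ and $1+\sin^2\beta_j$, where $\beta_i,\beta_j$ are the angles of the triangle at $v_i,v_j$. These angles are acute, since they are adjacent to the longest side. So all four values are below $2$.

Otherwise, all three squared sides lie in $(2,4]$, and each squared median is below $7/2$. Let $g$ be the centroid. The partition into singletons gives $(4+\gamma_{im}+\gamma_{jm})/6<2$. A partition into two blocks gives at most $4/9+1/9$ times a squared median, which is below $35/18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The upper bound follows from Lemma~\ref{lem:upper}, since $\delta^\top\FI\delta\le d^2\sum_I\delta_I^2\FI_{II}$.

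For the lower bound, fix $\theta\in(0,1)$, a large $\tau$ and $\delta\ne0$. Apply Lemma~\ref{lem:stab} to $u\delta$ with $u\downarrow0$. The pair $I$ can be taken independent of $u$. There are finitely many cells, so the same cell $A$ occurs along a sequence $u\to0$. Hence $|D_\delta\log P_{\tau\Gamma}(A)|\ge c|\delta_I|$. By the Cauchy--Schwarz inequality and the choice of $I$,
\[
\delta^\top\FI(\tau\Gamma)\delta\ge\frac{\{D_\delta P_{\tau\Gamma}(A)\}^2}{P_{\tau\Gamma}(A)}
\ge c^2\delta_I^2\e^{-\tau(\kappa_I+\theta)}
\ge c^2\e^{-\theta\tau(1+\kappa_I)}\max_{I'}\delta_{I'}^2\e^{-\tau\kappa_{I'}}.
\]
As $\theta$ is arbitrary, the first assertion follows. The second follows because inversion reverses the order of positive definite matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Fix $I=\{i,j\}$, and let $Y$ have law $P_{\tau\Gamma}$. Let $F^I$ and $f^I$ be the distribution function and the density of $Y_I$. They depend only on entry $I$. Taking $\psi$ proportional to $D_I\log f^I$ in \eqref{eq:pairinfo} shows that $\delta^\top\FP\delta$ is at least $\delta_I^2$ times the bivariate Fisher information. The latter is $\e^{-\tau\gamma_I/4+o(\tau)}$, by Theorem~\ref{thm:info} and Proposition~\ref{prop:geom}(b). Maximizing over $I$ gives the lower bound.

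For the upper bound, we replace $D_If$ by a function that has the same bivariate margins but a smaller norm. Put
\[
p=F^I\lambda_I/f^I\in[0,1],\qquad \nu=-\tfrac12\partial_i\partial_j\{p(y_I)f(y)\}.
\]
In the bivariate model, $p=w_I/(w_I+w_{\{i\}}w_{\{j\}})$. Apply \eqref{eq:L3} in dimensions $2$ and $d$. It shows that $\partial_i(pf)$, $\partial_j(pf)$ and $\nu$ are bounded in absolute value by $Mpf$, where
\[
M(y)=(\tau+|y|)^C(1+\e^{-y_i}+\e^{-y_j})^2 .
\]
The margins of $Y$ are standard Gumbel. Hence every moment of $M(Y)$ is bounded by a power of $\tau$, and these derivatives are integrable.

Let $\psi_{I'}$ be a smooth, compactly supported function of $y_{I'}$. Integration by parts gives
\[
\int\psi_{I'}\,\nu=-\tfrac12\int(\partial_i\partial_j\psi_{I'})\,pf .
\]
This is zero if $I'\ne I$, and so is $\int\psi_{I'}D_If$. If $I'=I$, it equals $\int\psi_ID_If^I=\int\psi_ID_If$, because $D_IF^I=-\frac12F^I\lambda_I=-\frac12pf^I$ by \eqref{eq:L2}. Thus $\nu$ and $D_If$ have the same bivariate margins.

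Lemma~\ref{lem:upper} with $d=2$ gives $\E p^2\le\tau^C\e^{-\tau\gamma_I/4}$. By H\"older's inequality and $p\le1$, we have for every $\theta\in(0,1)$ that
\[
\int\nu^2/f\le\E(M^2p^2)\le(\E M^{2/\theta})^\theta(\E p^2)^{1-\theta}.
\]
Hence $\int\nu^2/f\le\e^{-\tau\gamma_I/4+o(\tau)}$. For $\psi\in\mathcal H$ with $\int\psi^2f\le1$, we obtain
\[
\Bigl|\int\psi\,D_If\Bigr|=\Bigl|\int\psi\,\nu\Bigr|\le\e^{-\tau\gamma_I/8+o(\tau)}.
\]
Multiplying by $|\delta_I|$ and summing over $I$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:var}, there is $b>0$ such that changing entry $I$ of $\Gamma$ by at most $b$ keeps the matrix in $\M$ and its exponent above $\kappa_I-\eta$. Let $h_n$ be the change made in $G_n$. Integrate $D_I\sqrt f$ along the segment from $\Gamma\log n$ to $G_n$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:upper}. This gives
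\[
n\int\Bigl\{\sqrt{f(\cdot\,;G_n)}-\sqrt{f(\cdot\,;\Gamma\log n)}\Bigr\}^2\le n\,h_n^2(\log n)^Cn^{-\kappa_I+\eta}\le(\log n)^Cn^{-\eta}\to0 .
\]
The left side bounds the squared Hellinger distance between the product measures. Hence their total variation distance tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\tau=\log n$ and $P=P_{\tau\Gamma}$. Let $P_n$ be the empirical measure of $Y_1,\dots,Y_n$.

\emph{Step 1: the true matrix is compatible.}
We use the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL05}. For a class of sets with shatter coefficients $\mathbb S(\cdot)$, it states that each of
\[
\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}\qquad\text{and}\qquad\sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}
\]
is at most $2[\{\log\mathbb S(2n)+\log(4/\alpha)\}/n]^{1/2}$ with probability at least $1-\alpha$. For rectangles, $\mathbb S$ grows polynomially. With probability tending to one, we therefore have
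\begin{equation}\label{eq:VC}
\bigl|\sqrt{P_n(A)}-\sqrt{P(A)}\bigr|\le C\sqrt{\log n/n}=o(\eps_n)
\end{equation}
for all rectangles $A$, bounded or not. We work on this event and on the event in Assumption~\ref{ass:data}.

Let $\zeta(y)=\{1-\exp(-\e^{-y})\}^{1/2}$. Suppose that $X_{tl}$ is the $k$th largest value in its column, and let $Y_{(k)}$ be the $k$th largest of $Y_{1l},\dots,Y_{nl}$. Then $\zeta(\hat Y_{tl})^2=k/(n+1)$. By \eqref{eq:VC}, we have $|\zeta(Y_{(k)})-\zeta(\hat Y_{tl})|=o(\eps_n)$, uniformly in $t$ and $l$. Order statistics are $1$-Lipschitz in the maximum norm, so $|(Y_{tl})_+-(Y_{(k)})_+|\le2\omega_n$.

For $y\in[u_n,-2\log\eps_n]$, moving $y$ by $\eps_n\e^{y/2}\le1$ changes $\zeta(y)$ by at least $c\eps_n$. Also, $y-\Delta_n(y)\ge0$. For large $n$, it follows that
\[
\hat Y_{tl}>y\ \Rightarrow\ Y_{tl}>y-\Delta_n(y),\qquad
\hat Y_{tl}\le y\ \Rightarrow\ Y_{tl}\le y+\Delta_n(y).
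\]
Thus $P_n(A^-)\le\hat P_n(A)\le P_n(A^+)$ for $A\in\mathcal A_n$. By \eqref{eq:VC}, the matrix $\tau\Gamma$ is compatible.

Consequently, $\Gamma_n'=\hat\Gamma_n/\tau$ lies in the first set $\M_k$ that contains $\Gamma$. Write $P'=P_{\tau\Gamma'_n}$. By \eqref{eq:compatible}, for all $A\in\mathcal A_n$,
\begin{equation}\label{eq:both}
\sqrt{P'(A^-)}\le\sqrt{P(A^+)}+2\eps_n,\qquad\sqrt{P(A^-)}\le\sqrt{P'(A^+)}+2\eps_n .
\end{equation}
It now suffices to prove both conclusions for any deterministic sequence $\Gamma'_n\in\M_k$ that satisfies \eqref{eq:both}, along any subsequence of sample sizes.

\emph{Step 2: proof of (a).}
By compactness, we may assume that $\Gamma_n'\to\Gamma'\in\M$. We must show that $\gamma'_I=\gamma_I$. Primes on $Q_S$, $K_B$ and $J_S$ refer to $\Gamma'$. Take a window $(S,U)$ for $\Gamma$ and $I$ with $\kappa_I+\eps<1$. Then $U\subset(0,1)^d$.

Let $z$ be an interior point of $U$, and let $r>0$ be small. For large $n$, the rectangle $A=A_S(\tau z,\tau r)$ belongs to $\mathcal A_n$, and the endpoints of $A^\pm$ differ from those of $A$ by $o(\tau)$. Since $T\to0$ on $\tau U$, \eqref{eq:L1} and the continuity of $J_S$ give
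\[
-\tau^{-1}\log P'(A^\pm)\to\min\{J_S'(x):\|x_S-z_S\|_\infty\le r,\ x_{S^c}=z_{S^c}\}.
\]
The same holds for $P$ with $J_S=Q_S$, and that limit is below one. As $\eps_n^2=\e^{-\tau+o(\tau)}$, the inequalities \eqref{eq:both} force the two limits to be equal. Letting $r\to0$, we obtain $J_S'(z)=Q_S(z_S)$ throughout the interior of $U$.

Suppose that a partition with two or more blocks attains $J'_S(z)$. By \eqref{eq:K}, for small $t>0$,
\[
J_S'(z-t)\le J'_S(z)-2t<Q_S(z_S-t),
\]
which is a contradiction. Hence $K_S'(z)=Q_S(z_S)$ in the interior of $U$.

In particular, $K_S'(z)$ does not change when $z_{S^c}$ is slightly increased. Its minimizer is therefore an interior minimum of the relaxed convex problem, and hence an unconstrained minimum of $Q'(z_S,\cdot)$. It follows that $Q_S'=Q_S$ on an open set, and so everywhere. By \eqref{eq:lambda}, the matrices $\Gamma'$ and $\Gamma$ agree on $S\supseteq I$.

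\emph{Step 3: proof of (b).}
By Step 2, $\Gamma'_n\to\Gamma$. Fix $0<\theta<\min(\eta,1-\max_I\kappa_I)$, and apply Lemma~\ref{lem:stab} to $\delta=\tau(\Gamma_n'-\Gamma)$. For large $n$, we obtain a pair $I$ and a cell $A\in\mathcal A_n$. The number $\beta_n=\eps_nn^{(\kappa_I+\theta)/2}$ decays like a negative power of $n$.

The endpoints of $A^\pm$ are within $\beta_n$ of those of $A$. By \eqref{eq:L3}, the gradient of $\log f_S$ is at most $\tau^C$ on the window. The coordinatewise affine map from the first factor of $A$ to that of $A^\pm$ has Jacobian $1+O(\beta_n)$. A change of variables gives $P(A^\pm)/P(A)=1+O(\tau^C\beta_n)$, and likewise for $P'$. Moreover, $\eps_n^2\le\beta_n^2\min\{P(A),P'(A)\}$. Hence \eqref{eq:both} yields
\[
c|\delta_I|\le|\log P'(A)-\log P(A)|\le\tau^C\beta_n .
\]
For any pair $I'$, the choice of $I$ now gives
\[
|\delta_{I'}|\le|\delta_I|\,n^{(1-\theta)(\kappa_{I'}-\kappa_I)/2}\le\tau^Cn^{-(1-\kappa_{I'})/2+\theta}.
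\]
Since $\theta<\eta$, this proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
By scaling, let $a=1$. Put $q^*=(d-1)/8+1/12$. For $B=\{l_0<\dots<l_p\}$, write $b_k=l_k-l_{k-1}$ and $x_k=s_{l_k}-s_{l_{k-1}}$. With $m=l_0$, the normal vector in \eqref{eq:lambda} has independent increments. Therefore
\begin{equation}\label{eq:chain}
Q_B(s_B)=\frac{s_{l_0}+s_{l_p}}2+\sum_{k=1}^p\Bigl(\frac{x_k^2}{2b_k}+\frac{b_k}8\Bigr)=\sum_{l\in B}s_l-\sum_{k=1}^pW_k,
\end{equation}
where
\[
W_k=\frac{s_{l_{k-1}}+s_{l_k}}2-\frac{x_k^2}{2b_k}-\frac{b_k}8 .
\]

For the upper bound, let $s=(\frac1{18},\frac29,\dots,\frac29,\frac1{18})$, which has cost $q^*$. For this vector, $W_k\ge0$ on every gap of length one, and $W_k\le\frac29-\frac14<0$ on every longer gap. So the trivial partition minimizes $\sum_{B\in\pi}Q_B(s_B)$. By \eqref{eq:suff}, $\kappa_{1d}\le q^*$.

For the remaining claims, restrict the model to a set $B$ that contains $1$ and $d$. Let $s$ be an irreducible storm of this model with $s_1,s_d\ge0$ and cost at most $q^*$. We show that $B=V$ and that the cost equals $q^*$. By Proposition~\ref{prop:geom}(b) and $(d-1)/4>q^*$, we have $p\ge2$. By \eqref{eq:chain}, $x_k^2/(2b_k)\le1/12$, and hence $|x_k|<b_k/2$ for every $k$.

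Cut $s$ at the $k$th gap. Keep its left part and continue it to the right with slope $-1/2$. Likewise, keep its right part and let it decrease to the left at rate $1/2$. Both vectors are storms and are bounded above by $s$, so they explain $s_+$. Their total cost is $Q_B(s)+W_k$. Irreducibility therefore gives $W_k\ge0$ for all $k$.

The inequality $W_1\ge0$ reads $s_1\ge(x_1-b_1/2)^2/(2b_1)$. Hence
\[
\frac{s_1}2+\frac{x_1^2}{2b_1}\ge\frac{(x_1-b_1/2)^2+2x_1^2}{4b_1}\ge\frac{b_1}{24},
\]
with equality only if $x_1=b_1/6$ and $s_1=b_1/18$. The symmetric bound holds at the other end. By \eqref{eq:chain},
\[
q^*\ge Q_B(s)\ge\frac{d-1}8+\frac{b_1+b_p}{24}+\sum_{1<k<p}\frac{x_k^2}{2b_k}\ge q^* .
\]
Equality holds throughout. So $b_1=b_p=1$, and all interior coordinates of $s$ equal $2/9$. For an interior gap, $W_k\ge0$ now gives $b_k\le16/9$, that is, $b_k=1$. Hence $B=V$.
\end{proof}

\end{document}
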